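# When Can Batch Effects Be Removed Without Labels? Simultaneous Versus Stepwise Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch adjustment must separate technical effects from differences in biological composition, usually without knowing the subtype of any sample. Earlier identifiability results cover designs that can be assembled two batches at a time. In this paper, we give a necessary and sufficient condition on which subtypes appear in which batches. The condition is the same for shifts, for location-scale effects, and for arbitrary increasing distortions of each gene. We construct a polynomial-time simultaneous adjustment that recovers all labels in high dimension, low sample size data whenever the condition holds. We then show that simultaneous adjustment is far stronger than stepwise adjustment. If each batch contains $r\ge3$ of $N$ subtypes at random, the sharp threshold for simultaneous adjustment is $N\log N/(r(r-1))$ batches, only $r/(r-1)$ times the threshold with known labels. Binary steps, even in the best order, need $\Theta(N^2/\log N)$ batches.

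## 1 Introduction

Expression data from different laboratories or platforms have to be adjusted before they are combined. Benito et al. (2004) did this by shifting two batches along their Distance Weighted Discrimination (DWD) direction, and handled further batches by repeating the binary step. Widely used single-cell methods also proceed by binary merges (Haghverdi et al. (2018); Stuart et al. (2019)). Huang et al. (2010) introduced multiclass DWD in order to adjust all batches at once. They argued that this is better than any combination of binary adjustments, and they called for High Dimension Low Sample Size (HDLSS) theory in the multiclass setting.

Batches often contain biological subtypes in different proportions, and some subtypes are missing from some batches. Equalizing batch means, in a subspace or overall, then removes biology along with the batch effect. Two questions therefore precede the choice of a method. When do the data determine the correct adjustment? And can all batches together determine it when no sequence of binary steps can?

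If the subtypes are known and batch effects are shifts, the answer to the first question is classical: the block design must be connected. For unknown subtypes, Luo and Wei (2019) proved identifiability for complete, reference panel and chain-type designs. Song et al. (2020) treated single-cell counts, under designs whose batches are linked by pairs sharing at least two subtypes. These are sufficient conditions, and every design they cover can be assembled by binary steps. Cao and Ma (2025) obtained minimax rates in fixed dimension, with bounded cluster-specific effects and every cluster present in every batch.

We answer both questions. Theorem 1 characterizes the designs in which subtypes can be matched across batches. They include designs in which no two batches share more than one subtype. Theorems 2 and 3 show that one procedure works on all these designs, with noise and with the sample size fixed. Theorem 4 gives a nearly quadratic gap between the numbers of batches needed by simultaneous and binary adjustment.

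The closest mathematical work is on unlabeled distance geometry. Gortler et al. (2019) and Connelly et al. (2024) recover a 3-connected graph from generic edge lengths on the line, using its cycle space and a theorem of Whitney (1933). We follow their route from linear relations to graphs. Our pieces are whole batches, which cannot be reflected and may be distorted nonlinearly, and 3-connectivity is neither necessary nor sufficient for them. Thomassen (1989) and Vertigan and Whittle (1997) give other extensions of Whitney's work to digraphs and hypergraphs. Our treatment of nonlinear distortions uses a signed, graphic case of a theorem of Lucas (1975), which we prove directly.

Section 2 gives the model and an example. Section 3 describes the design condition and the two kinds of adjustment. Identifiability and HDLSS consistency are studied in Section 4, and random designs in Section 5. Section 6 discusses limitations. Proofs are in the Appendix.

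## 2 Batch Adjustment and an Example

We observe $n$ samples on $d$ genes. Sample $s$ has a known batch $k(s)\in\{1,\dots,K\}$ and an unknown subtype $z(s)\in V=\{1,\dots,m\}$. Here $K,m\ge2$, and every subtype occurs. The model is

$$X_{sg}=\varphi_{k(s),g}\big(\mu_{z(s),g}+\varepsilon_{sg}\big). \tag{1}$$

The unknown maps $\varphi_{kg}$ belong to a group $\mathcal G$ of increasing bijections of $\mathbb R$ that contains all shifts. If $\mathcal G$ consists of the shifts alone, we get the model behind DWD adjustment,

$$X_s=b_{k(s)}+\mu_{z(s)}+\varepsilon_s\in\mathbb R^d. \tag{2}$$

Increasing affine maps give location-scale effects, as in Johnson et al. (2007). The group of all increasing bijections allows each platform its own response curve for each gene.

Let $A_k\neq\emptyset$ be the set of subtypes in batch $k$. We call $(A_1,\dots,A_K)$ the *design*. Neither the design nor $m$ is known, and the proportions within batches are arbitrary.

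First ignore the noise. Batch $k$ then consists of $|A_k|$ distinct points, which we call *clusters*. An *explanation* is a labeling $z'$ of the clusters, with means and maps in $\mathcal G$, that reproduces the data. Giving each cluster its own label always yields an explanation, so the number of labels must be limited. We say the labels are *identified* if every explanation with at most $m$ labels agrees with $z$ up to renaming.

For example, take (2) with affinely independent means and

$$A_1=\{1,2,4\},\quad A_2=\{2,3,5\},\quad A_3=\{1,3,6\},\quad A_4=\{4,5,6\}.$$

Any two batches share one subtype. Any cluster of the first can be shifted onto any cluster of the second, so no pair can be adjusted.

Three batches are not enough either. Subtract $\mu_1+\mu_2$, $\mu_2+\mu_3$ and $\mu_1+\mu_3$ from the means in the first three batches. They become

$$\{-\mu_2,-\mu_1,\mu_4-\mu_1-\mu_2\},\quad\{-\mu_3,-\mu_2,\mu_5-\mu_2-\mu_3\},\quad\{-\mu_3,-\mu_1,\mu_6-\mu_1-\mu_3\}.$$

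This is another explanation with six subtypes, and it matches different clusters. The same happens for any three of the batches. Nevertheless, Theorem 1 shows that the four batches together determine every label and every difference $b_k-b_l$.

## 3 Methodology

### 3.1 Rigid Designs

For a group $I$ of batches, write $V(I)=\bigcup_{k\in I}A_k$. A design is *connected* if $|V(I)\cap V(J)|\ge1$ for every split of the batches into nonempty groups $I,J$. It is *inseparable* if $|V(I)\cap V(J)|\ge2$ for every such split.

Given $U\subseteq V$, join two batches when they share a subtype outside $U$. Call the resulting connected components the *$U$-parts*.

**Definition.** A set $U$ is a *frame* if $|U|\ge3$ and no $U$-part contains more than two members of $U$. A design is *rigid* if it is inseparable and has no frame.

In the example, $\{1,2,3\}$ is a frame for the first three batches.

The *design graph* $G$ has vertex set $V$. Each pair $e=(s,s')$ of clusters from one batch, listed in a fixed order, gives an edge from $z(s)$ to $z(s')$. Its edge vector is $a_e=\mathbf 1_{z(s')}-\mathbf 1_{z(s)}\in\mathbb R^V$. A *relation* is a vector $c$ with $\sum_ec_ea_e=0$. A *realization* is a directed graph, without isolated vertices, that has the same edge set and the same relations as $G$.

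There is a convenient sufficient condition for rigidity. Suppose $G$ is 3-connected, every batch has at least two subtypes, and some batch has at least three. The design is then inseparable. A frame would have to be all of $V$, since a subtype outside it could be cut off by two vertices. The batch with three subtypes rules out $V$. In the example $G$ is the octahedron, so the four batches form a rigid design.

### 3.2 Stepwise Adjustment

A stepwise adjustment starts with each batch as its own group. At each step it aligns some groups $J_1,\dots,J_h$, using the data in those groups, and merges them. We apply Theorem 1 below to model (2), with each correctly merged group treated as one batch. It shows that these data determine the step exactly when the design $(V(J_1),\dots,V(J_h))$ is rigid. Otherwise two explanations of the same data require different shifts, and any rule is wrong for one of them.

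Call a design *$t$-mergeable* if some sequence of determined steps, each with $2\le h\le t$, ends in a single group. This grants the stepwise method the best possible order. Two groups form a rigid design exactly when they share at least two subtypes. In particular, the designs of Luo and Wei (2019) and Song et al. (2020) are 2-mergeable.

### 3.3 Simultaneous Adjustment

Differences within a batch are free of the shift. Those that run around a cycle of $G$ sum to zero, even if the cycle passes through many batches. The procedure below finds these relations and rebuilds the design from them.

Let $X$ be the $n\times d$ data matrix, and let $R$ be the $n\times n$ projection that centers each batch. For a pair $e=(s,s')$ of samples from one batch, put $u_e=\mathbf 1_{s'}-\mathbf 1_s\in\mathbb R^n$. There is one tuning parameter $\gamma>0$.

**Step 1 (subspace).** Diagonalize $\hat Q=RXX^TR$ on the range of $R$. Let $\hat P$ project onto the eigenvectors whose eigenvalues exceed the smallest one by more than $\gamma$.

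**Step 2 (relations).** Put two samples of a batch in one cluster if $\|\hat Pu_e\|\le1/(2\sqrt n)$, and keep one sample per cluster. Start with $F=\emptyset$. For each remaining within-batch pair $e$ in turn, solve

$$\min_{c\in[-1,1]^F}\Big\|\hat P\Big(u_e-\sum_{f\in F}c_fu_f\Big)\Big\|. \tag{3}$$

If the minimum exceeds $1/(2\sqrt n)$, add $e$ to $F$. Otherwise round the minimizer to integers and record the relation $a_e=\sum_f c_fa_f$.

**Step 3 (graph).** Compute a directed graph $H$ with spanning tree $F$ and the recorded relations, using a standard graph realization algorithm.

**Step 4 (labels).** There are two cases.

- Suppose no two vertices disconnect $H$. Each edge $(s,s')$ proposes its tail as the label of $s$ and its head as the label of $s'$. If the proposals conflict, reverse all edges. Return the proposed labels.
- Suppose removing $p,q$ disconnects $H$. Let $I$ be the batches with an edge meeting one chosen component of $H-\{p,q\}$, and let $J$ be the others. Add to each group an artificial batch of two clusters, whose edge runs from $p$ to $q$. Label the two smaller graphs recursively with disjoint label sets. Then identify the labels of corresponding artificial clusters.

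**Step 5 (adjustment).** Fit (2) by least squares with these labels, and subtract the fitted batch effects.

Every step takes polynomial time. If a step cannot be carried out, the procedure reports failure.

## 4 Theoretical Properties

We treat noise-free identifiability in Section 4.1 and noisy HDLSS data in Section 4.2.

### 4.1 Identifiability

We use either of two assumptions on the means.

**(A)** $\mathcal G$ is the group of shifts, and $\sum_ic_i\mu_i\ne0$ for every nonzero integer vector $c$ with $\sum_ic_i=0$.

**(B)** $\mathcal G$ is arbitrary, and every strict ordering of the subtypes is the ordering of $(\mu_{1g},\dots,\mu_{mg})$ for some gene $g$.

Assumption (A) holds for affinely independent means, and for almost all means in any dimension $d\ge1$. For fixed $m$, (B) holds with probability tending to one as $d\to\infty$ if the genes are drawn independently from a positive density.

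**Theorem 1.** *Under (A) or (B), the labels are identified if and only if the design is rigid. Under (A), rigidity is also necessary and sufficient for all explanations with at most $m$ labels to give the same differences $b_k-b_l$.*

Thus the two ambiguities seen in Section 2, sliding a group and reflecting a frame, are the only obstructions. Passing from shifts to arbitrary increasing distortions creates no new one. For location-scale effects there is a further consequence: knowing the labels adds nothing to identifiability.

**Corollary 1.** *Let $\mathcal G$ be the increasing affine maps, and assume (B). Suppose that with known labels the data determine the maps $\varphi_{kg}$, up to one common change of location and scale for each gene. Then they also determine them without labels, among all explanations with at most $m$ labels.*

### 4.2 HDLSS Consistency

In model (2), assume the $\varepsilon_s$ are independent with mean zero and covariance $\Sigma_s$, and that

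$$E\|\varepsilon_s\|^2=\tau,\qquad \operatorname{Var}\|\varepsilon_s\|^2\le\nu,\qquad\operatorname{tr}\Sigma_s^2\le\nu. \tag{4}$$

The value of $\tau$ is unknown, and genes may be correlated. Let $\Delta$ be the smallest nonzero singular value of $R\,E(X)$.

**Theorem 2.** *Assume (2) and (4), with affinely independent means.*

*(a) If the design is rigid and $\gamma\le\Delta^2/2$, the procedure recovers all labels with probability at least $1-1152\,n^{9/2}\sqrt\nu/\gamma$. On this event its adjustment equals the least squares adjustment with known labels.*

*(b) If the design is not rigid, a different labeling, with at most $m$ affinely independent means and different batch differences, gives $X$ the same distribution.*

The shifts may be arbitrarily large, and one sample per cluster is enough. For a fixed design and standard Gaussian noise, $\nu=2d$. Taking $\gamma$ of order $\Delta^2$ then gives consistency whenever $\Delta/d^{1/4}\to\infty$.

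This order cannot be improved, even without batch effects. Draw the means independently from $N(0,\omega I_d)$, so that $\Delta^2$ is of order $\omega d$. The Kullback-Leibler divergence of the data from pure noise is $O(d\omega^2)$ for every labeling. It vanishes when $\omega d=o(\sqrt d)$.

For unknown increasing distortions, we replace $\hat Q$ in Step 1 by a matrix computed from ranks. For within-batch pairs $e,f$, take as their angle $\pi$ times the fraction of genes in which the two differences have opposite signs. Within each batch, use the law of sines to obtain the length of every pair relative to one fixed pair. Rescale so that the shortest pair in each batch has length $\sqrt2$. Lengths and angles give inner products between pairs. Each centered sample is an average of within-batch differences, so averaging these inner products gives an estimate $\hat Q$ of the centered Gram matrix.

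**Theorem 3.** *In (1), let the $\varphi_{kg}$ be arbitrary increasing bijections and the $\varepsilon_{sg}$ independent $N(0,1)$. Let the vectors $(\mu_{1g},\dots,\mu_{mg})$ be independent $N(0,\Gamma)$, independent of the noise, with the eigenvalues of $\Gamma$ in $[1/\kappa,\kappa]$. Suppose the design is rigid and each batch contains some subtype at least twice. Then Steps 1–4, with the rank-based $\hat Q$ and $\gamma=1/(4\kappa n^2)$, recover all labels with probability at least $1-n^4\exp(-cd/n^9)$. Here $c>0$ depends only on $\kappa$.*

Neither $\Gamma$ nor the identity of the repeated samples needs to be known. In this model polynomially many genes suffice, in place of the $m!$ orderings of (B).

## 5 Random Designs

To compare the methods on typical designs, fix $r\ge3$. Let $A_1,\dots,A_K$ be independent uniform $r$-subsets of a pool of $N$ subtypes, where $K=K(N)\ge2$. Subtypes that never occur are ignored.

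**Theorem 4.** *Fix $\epsilon>0$. Each statement below holds with probability tending to one as $N\to\infty$.*

*(a) The design is connected if $K\ge(1+\epsilon)N\log N/r^2$, and is not if $K\le(1-\epsilon)N\log N/r^2$.*

*(b) The design is rigid if $K\ge(1+\epsilon)N\log N/(r(r-1))$, and is not if $K\le(1-\epsilon)N\log N/(r(r-1))$.*

*(c) For $2\le t\le\log N$, the design is not $t$-mergeable if $K\le c_rN(N/\log N)^{1/(t-1)}$, where $c_r>0$ depends only on $r$. It is 2-mergeable if $K\ge10N^2/\log N$.*

Table 1: Number of batches needed to remove all shifts

| Labels | Groups aligned at once | Batches |
|---|---|---|
| Known | Any number | $\sim N\log N/r^2$ |
| Unknown | All | $\sim N\log N/(r(r-1))$ |
| Unknown | At most $t$ | $\ge c_rN(N/\log N)^{1/(t-1)}$ |
| Unknown | Two | $\Theta(N^2/\log N)$ |

Losing the labels costs a factor of at most $3/2$. Restricting to binary steps costs a further factor of order $N/\log^2N$. The failure in (c) is also severe: the proof shows that no sequence of determined steps builds a group of even $\lceil3\log N\rceil$ batches. To succeed with $O(N\log N)$ batches, some step must align at least $(1-o(1))\log N/\log\log N$ groups at once.

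## 6 Discussion

We have characterized the designs in which subtypes can be matched across batches without labels, and have shown that the matching can be computed from noisy HDLSS data. This gives a precise form to the preference of Huang et al. (2010) for simultaneous adjustment. In sparse designs the information lies in cycles through many batches, and no choice of merging order recovers it. The guarantees concern the procedure of Section 3.3, not multiclass DWD itself.

The results have limits. Subtypes are discrete, and a batch distorts all of its subtypes by the same maps. Under arbitrary increasing distortions we recover the labels, but not the distortions. The stepwise lower bound concerns steps that are valid for all means, so prior knowledge, such as small batch effects, may let binary methods do better. The powers of $n$ in Theorems 2 and 3 are not optimized, and the procedure has not been tested on real data. The sharp signal strength for growing designs remains open.

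## Appendix

We use three standard facts. Two parallel edges count as a cycle.

**(F1)** The cycles of a graph are the minimal supports of its nonzero relations. A loopless graph without isolated vertices is connected and has no cut vertex if and only if every two edges lie on a common cycle (Oxley (2011)).

**(F2)** Suppose a bijection between the edges of two simple graphs without isolated vertices preserves cycles in both directions. If one graph is 3-connected, the bijection is induced by a bijection of the vertices (Whitney (1933)).

**(F3)** The matrix expressing the edge vectors of a connected directed graph in terms of those of a spanning tree is totally unimodular. A directed graph with a given such matrix can be found in polynomial time (Schrijver (1986), Sections 19.3 and 20.1).

In an inseparable design every batch has at least two subtypes. Since batches are cliques, $G$ is connected and has no cut vertex. Moreover,

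$$\sum_k|A_k|-m\ge K. \tag{5}$$

Indeed, a subtype occurring in $\ell\ge2$ batches contributes $\ell-1\ge\ell/2$ to the left side, and each batch contains at least two such subtypes.

**Lemma 1.** *In a rigid design, suppose the batches are split into groups $I,J$ such that the spans of their edge vectors meet in a line. Then $V(I)\cap V(J)=\{u,v\}$ for two subtypes $u,v$, and the line is spanned by $\mathbf 1_v-\mathbf 1_u$. Adding a batch $\{u,v\}$ to either group gives a rigid design.*

**Proof:** Put $U=V(I)\cap V(J)$. Let $c_I,c_J$ count the connected components of the graphs of the two groups. The two spans have dimensions $|V(I)|-c_I$ and $|V(J)|-c_J$, and their sum has dimension $m-1$. Their intersection thus has dimension $|U|-c_I-c_J+1$, so $|U|=c_I+c_J$.

Each member of $U$ lies in exactly two components. By inseparability, each component contains at least two members of $U$. Hence each contains exactly two. Every $U$-part lies within one component, so $U$ would be a frame if $|U|\ge3$. Therefore $U=\{u,v\}$ and both groups are connected. Both spans then contain $\mathbf 1_v-\mathbf 1_u$.

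Now consider $I$ with the added batch. Replacing that batch by $J$ turns any split into a split of the original design with the same shared subtypes. So the smaller design is inseparable. Next let $U'\subseteq V(I)$. Batches of $J$ meet batches of $I$ only in $u,v$. Each $U'$-part of the original design is therefore contained in a $U'$-part of the smaller design, with the added batch replaced by $J$. Also $V(J)\cap U'\subseteq\{u,v\}$. So a frame of the smaller design would be a frame of the original one. □

**Lemma 2.** *If the design is rigid, Step 4 applied to any realization $H$ returns $z$ up to renaming.*

**Proof:** We use induction on $m$. By (F1), $H$ has the same cycles as $G$, is connected, and has no cut vertex. Comparing ranks shows that it has $m$ vertices.

Suppose no two vertices disconnect $H$. The parallel classes of $G$ and $H$ agree. After collapsing them, $H$ is an edge, a triangle, or 3-connected. Directly in the first two cases, and by (F2) in the third, we may rename vertices so that $H$ has edge vectors $\eta_ea_e$ with $\eta_e=\pm1$. The relation supported on a cycle is unique up to a scalar, so $\eta$ is constant on each cycle. By (F1) it is constant. Thus $H$ is $G$ or its reverse.

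If $m=2$, both give $z$ up to renaming. If $m\ge3$, then $V$ is not a frame, so some batch has three clusters $s,s',s''$. The reverse of $G$ proposes both $z(s')$ and $z(s'')$ for $s$. Step 4 detects this conflict, so it returns $z$ in either case.

Now suppose $p,q$ disconnect $H$. Consider a batch with $\ell$ clusters. Its $\binom\ell2$ edges are pairwise nonparallel and have rank $\ell-1$, and any two lie on a cycle within the batch. They therefore form a complete graph on $\ell$ vertices of $H$. Hence a batch meets at most one component of $H-\{p,q\}$.

Each such component is adjacent to both $p$ and $q$. So the groups $I,J$ of Step 4 give connected subgraphs of $H$ that share exactly $p,q$. Their spans meet in the line through $\mathbf 1_q-\mathbf 1_p$.

Let $\psi$ be the linear isomorphism that sends each edge vector of $H$ to the corresponding edge vector of $G$. It shows that Lemma 1 applies to $I,J$. In a connected graph the edge vectors generate the lattice of integer vectors with sum zero, so $\psi$ maps primitive lattice vectors to primitive lattice vectors. We can thus name $u,v$ so that $\psi(\mathbf 1_q-\mathbf 1_p)=\mathbf 1_v-\mathbf 1_u$.

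The two smaller graphs in Step 4 are then realizations of the two rigid designs in Lemma 1, each with fewer than $m$ subtypes. By induction both are labeled correctly. They share only $u,v$, so the identification of artificial clusters gives $z$. □

At each split the vertex counts satisfy $(m_I-2)+(m_J-2)=m-2$, with both terms positive. So Step 4 makes $O(m)$ recursive calls.

**Lemma 3.** *Assume (A) or (B), and let the design be inseparable. The graph $G'$ of any explanation with at most $m$ labels is a realization.*

**Proof:** Distinct clusters of a batch receive distinct labels, so $G'$ has no loops or isolated vertices. Write $a'_e$ for its edge vectors.

Assume (A). An integer relation of $G'$ annihilates the observed within-batch differences, so by (A) it is a relation of $G$. Integer relations span all relations. The $a'_e$ have rank at most $m-1$, which is the rank of the $a_e$. The two relation spaces are therefore equal.

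Assume (B). We first show:

$$\text{the edges of any cycle of } G', \text{ directed around it, contain a directed cycle of } G. \tag{6}$$

Otherwise these directed edges are acyclic in $G$. By (B), the true means of some gene strictly increase along all of them. Increasing maps preserve order within a batch, so the alternative means of that gene strictly increase around a cycle. This is impossible.

By (6), every spanning tree of $G$ is acyclic in $G'$. It has $m-1$ edges, so it is a spanning tree of $G'$. Fix one such tree $T$. For $e\notin T$ write

$$a_e=\sum_{f\in T}B_{fe}a_f,\qquad a'_e=\sum_{f\in T}B'_{fe}a'_f.$$

Each graph has only one cycle in $T+e$. Applying (6) to it shows that $B_{fe}\ne0$ implies $B'_{fe}=B_{fe}$.

Form the bipartite graph joining row $f$ to column $e$ when $B_{fe}\neq0$. It is connected. Otherwise the edges of $G$ would split into two nonempty sets whose spans meet only in zero. No cycle could meet both sets, contrary to (F1).

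Suppose $B\ne B'$. Among the positions with $B_{fe}=0\ne B'_{fe}$, choose one with $f,e$ closest in this bipartite graph, and take a shortest path between them. Its rows and columns determine square submatrices of $B$ and $B'$. The support of the first is the path, so its determinant is $\pm1$. By the choice of $(f,e)$, the support of the second is the path together with $(f,e)$, which is a cycle. Its determinant is a sum of two terms equal to $\pm1$, and so is zero by (F3).

Exchange the rows of the path for its columns in $T$. The result is a spanning tree of $G$ that is dependent in $G'$, contradicting (6). Hence $B=B'$, and the relations agree. □

**Proof of Theorem 1:** Suppose the design is rigid, and let $z'$ be the labeling of an explanation with at most $m$ labels. By Lemmas 2 and 3, Step 4 applied to $G'$ returns $z$. It also returns $z'$. Indeed, every graph in the recursion is the graph of a restriction of $z'$, extended by the labels $p,q$ on artificial clusters. No conflict occurs, and the identifications restore $z'$. So $z'=z$ up to renaming. Under (A), the labels of a connected design determine all $b_k-b_l$.

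For the converse, note that a common translation of the means within a batch can be absorbed into its maps $\varphi_{kg}$.

Suppose first that groups $I,J$ share at most one subtype. If they share none, choose any $u\in V(I)$ and $v\in V(J)$. If they share one, call it $u$ and choose $v\in V(J)\setminus\{u\}$, interchanging the groups if necessary. Translate the means in $J$ by $\mu_u-\mu_v$. Within $J$, give subtype $v$ the label $u$ and give every other subtype a new label. This explanation has $|V(I)|+|V(J)|-1\le m$ labels, and it matches clusters that $z$ separates.

Suppose next that the design is inseparable and has a frame $U$. There are at least two $U$-parts, so each contains exactly two members of $U$. In a part containing $u,v$, translate the means by $-\mu_u-\mu_v$ and interchange the labels $u,v$. Each label $u\in U$ now has mean $-\mu_u$ wherever it occurs, and every other label occurs in only one part. This is an explanation with $m$ labels.

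Regard the parts as edges of a graph on $U$. This graph is connected and has at least three vertices, so it has edges $\{u,v\}$ and $\{u,w\}$ with $v\neq w$. The clusters of subtype $u$ in these two parts now have different labels.

In both constructions some two batches are translated by different vectors, so the batch differences change as well. □

**Proof of Corollary 1:** By Theorem 1, it is enough to show that a nonrigid design leaves the maps undetermined when the labels are known. Choose a gene with distinct means. If two groups share at most one subtype, rescale the means of that gene in one group, fixing the shared subtype if there is one. The change can be absorbed into that group's maps.

Otherwise take a frame, and parts containing $\{u,v\}$ and $\{u,w\}$ as above. Perturb $\mu_{vg}$ slightly and fix the other values on $U$. In each part, apply the increasing affine map that takes its two old values on $U$ to the new ones. These maps can also be absorbed. They are not all equal, since one of the two chosen parts receives the identity and the other does not. □

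For the next proofs, let $Z$ be the $n\times m$ indicator matrix of the labels. Let $P$ project onto the range of $RZ$, which has dimension $m-1$ in a connected design. Put $\delta=n^{-3/2}/6$. Unmarked matrix norms are operator norms.

**Lemma 4.** *Let the design be rigid. Suppose that on the range of $R$ we have $\hat Q=Q_0+\tau R+W$, with $\|W\|\le\delta\gamma/8$. Suppose $Q_0$ is positive semidefinite of rank $m-1$, with nonzero eigenvalues at least $3\gamma/2$, and its range projection $P_0$ satisfies $\|P_0-P\|\le\delta/2$. Then Steps 1–4 recover all labels.*

**Proof:** By (5), the range of $R$ has dimension $n-K>m-1$. By Weyl's inequality, $m-1$ eigenvalues of $\hat Q$ are at least $\tau+11\gamma/8$, and the others are within $\gamma/8$ of $\tau$. Step 1 keeps exactly the former. The sine theorem of Davis and Kahan (1970) gives $\|\hat P-P_0\|\le\|W\|/(11\gamma/8)$. Hence $\|\hat P-P\|\le\delta$.

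We have $Z^Tu_e=a_e$. For $y$ in the range of $R$, $Py=0$ if and only if $Z^Ty=0$. We claim that if $y=\sum_fc_fu_f$ is a sum over a forest of $G$, then

$$\max_f|c_f|\le\sqrt n\,\|Py\|. \tag{7}$$

Delete $f$ from the forest, and let $h$ be the indicator of the samples whose subtypes lie in the component containing its head. Then $c_f=\langle h,y\rangle=\langle Rh,Py\rangle$ and $\|Rh\|\le\sqrt n$, which proves (7).

Assume inductively that $F$ is a forest. Every vector $y$ in (3) has norm at most $\sqrt2\,n$, so $\|(\hat P-P)y\|<1/(4\sqrt n)$. If $F+e$ is a forest, (7) shows that the minimum exceeds $3/(4\sqrt n)$.

Otherwise $a_e=\sum_fc^*_fa_f$ with $c^*_f\in\{0,\pm1\}$, and the minimum is below $1/(4\sqrt n)$. Any minimizer $\hat c$ then satisfies $\|P\sum_f(c^*_f-\hat c_f)u_f\|<1/(2\sqrt n)$. By (7), it rounds to $c^*$.

The case $F=\emptyset$ shows that the clusters are also correct. So Step 2 finds a spanning tree and the exact relations. By (F3), Step 3 returns a realization, and Lemma 2 applies. □

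**Proof of Theorem 2:** (a) Put $S=R\,E(X)$ and $\Xi=X-E(X)$. By affine independence, $S$ has the same range as $RZ$. Let $\Pi$ project onto the row space of $S$, and put $\tilde S=S+R\Xi\Pi$. Since $RX=\tilde S+R\Xi(I-\Pi)$,

$$\hat Q=\tilde S\tilde S^T+\tau R+W,\qquad W=R(\Xi\Xi^T-\tau I-\Xi\Pi\Xi^T)R.$$

By (4) and the Cauchy-Schwarz inequality, every entry of $\Xi\Xi^T-\tau I$ has second moment at most $\nu$. Hence $E\|\Xi\Xi^T-\tau I\|\le n\sqrt\nu$. With $\xi=\|\Xi\Pi\|$, we also have

$$E\xi^2\le\sum_s\operatorname{tr}(\Sigma_s\Pi)\le n^{3/2}\sqrt\nu.$$

By Markov's inequality, both $\|\Xi\Xi^T-\tau I\|$ and $\xi^2$ are at most $\delta^2\gamma/16$, except with probability at most

$$32n^{3/2}\sqrt\nu/(\delta^2\gamma)=1152\,n^{9/2}\sqrt\nu/\gamma.$$

On this event $\|W\|\le\delta\gamma/8$ and $\xi\le\delta\Delta/4$. The matrix $Q_0=\tilde S\tilde S^T$ has rank $m-1$, and its nonzero eigenvalues are at least $(\Delta-\xi)^2\ge3\gamma/2$. Since $P_0$ and $P$ have equal rank and $\|(I-P)\tilde S\|\le\xi$,

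$$\|P_0-P\|=\|(I-P)P_0\|\le\xi/(\Delta-\xi)\le\delta/2.$$

Lemma 4 now applies.

(b) Both constructions in the proof of Theorem 1 preserve $E(X)$, and we keep the same errors. It remains to check affine independence. In the first construction, the differences of the new means from $\mu_u$ are $\mu_i-\mu_u$ for $i\in V(I)\setminus\{u\}$ and $\mu_j-\mu_v$ for $j\in V(J)\setminus\{v\}$. These correspond to two stars with at most one common vertex, so they are linearly independent. In the second construction there are $m$ means, whose differences still span $m-1$ dimensions. □

**Proof of Theorem 3:** Regard $Y_s=\mu_{z(s),1}+\varepsilon_{s1}$ as points of $L^2$. Two centered jointly Gaussian variables at angle $\theta$ have opposite signs with probability $\theta/\pi$. The maps $\varphi_{kg}$ preserve the signs of within-batch differences. By Hoeffding's inequality, all estimated angles are within $\eta$ of the true ones, except with probability at most $n^4\exp(-2d\eta^2/\pi^2)$.

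Squared distances between the $Y_s$ lie in $[2,2+2\kappa]$. The smallest in each batch is 2, because some subtype is repeated. Each $Y_s$ has its own independent noise, so it is at distance at least 1 from the line through any two others. Thus every angle in every triangle has sine at least $(2+2\kappa)^{-1/2}$.

Any two pairs in a batch can be compared through at most two triangles. Therefore, for $\eta$ below a constant depending on $\kappa$, all estimated lengths and inner products have error at most $C\eta$, with $C=C(\kappa)$. It follows that

$$\hat Q=Q_0+R+W,\qquad Q_0=RZ\Gamma Z^TR,\qquad\|W\|\le Cn\eta.$$

The range projection of $Q_0$ is $P$. To bound its eigenvalues, let $v\in\mathbb R^m$ be a unit vector with sum zero. Its largest and smallest entries differ by at least $m^{-1/2}$. A shortest path in $G$ between these two vertices has fewer than $m$ edges, all from different batches. Each of those batches contributes to $\|RZv\|^2$ at least half the squared difference along its edge. So $\|RZv\|^2\ge1/(2m^2)$, and the nonzero eigenvalues of $Q_0$ are at least $1/(2\kappa n^2)=2\gamma$.

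Take $\eta=c'n^{-9/2}$ with $c'=c'(\kappa)$ small, and apply Lemma 4. □

**Proof of Theorem 4(a) and (b):** Put $\lambda=rK/N$. Let $(\theta,q,j_0)=(r,0,1)$ for (a) and $(r-1,2,2)$ for (b). In both cases the claimed threshold is $\lambda=\theta^{-1}\log N$. Call a subtype *private* to a group if it occurs only in that group.

*Below the threshold.* List each batch in random order, and let $D$ count the batches whose first $\theta$ subtypes are private. For fixed $\ell$, a batch misses $\ell$ given subtypes with probability $1-\ell r/N+O(N^{-2})$. Hence

$$ED\sim Ke^{-\theta\lambda},\qquad E[D(D-1)]\le(1+o(1))(ED)^2.$$

Passing to subsequences, either $\lambda\to0$ or $\lambda$ is bounded away from zero. In the first case, batch 1 is counted with probability tending to one. In the second, $ED\to\infty$, and Chebyshev's inequality gives $P(D>0)\to1$. A counted batch shares at most $r-\theta$ subtypes with the others, which proves both negative statements.

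*Above the threshold.* We claim that, with probability tending to one,

$$\text{every split with at least } j_0 \text{ batches on each side shares more than } q \text{ subtypes.} \tag{8}$$

Given a split violating (8), take the side with the smaller set $L$ of private subtypes, and let $T$ be the shared set. Put $w=|L|$, $q'=|T|\le q$ and $v=w+q'$. Then $1\le w\le N/2$. At least $j=\max(j_0,\lceil v/r\rceil)$ batches lie within $L\cup T$, and every batch meeting $L$ lies within $L\cup T$.

Let $\pi_w$ be the probability that a batch meets $L$ without lying within $L\cup T$. For given $w,q'$, the probability of a violation is at most

$$N^{q'}\binom Nw\binom Kj\Big(\frac vN\Big)^{rj}(1-\pi_w)^{K-j}. \tag{9}$$

Choose $\eta>0$ with $(1-2\eta)(1+\epsilon)>1$. For a small fixed $\beta>0$, all $w\le\beta N$ and large $N$, we have $\pi_w\ge(1-\eta)rw/N$ and $K-j\ge(1-\eta)K$. Using $v\le3w$ and $v/r\le j\le2w$, we get

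$$N^{q'}\binom Nw\le C_1^w\Big(\frac Nv\Big)^v,\qquad\binom Kj\le(e\lambda)^{2w}\Big(\frac Nv\Big)^j,$$

where $C_1$ is an absolute constant.

Next, $v-(r-1)j\le w/\theta$. For (a), this follows from $v=w\le rj$. For (b), the inequalities $v\le rj$ and $j\ge2$ give $(r-2)v+2\le(r-1)^2j$. Hence $(r-1)\{v-(r-1)j\}\le v-2\le w$.

Thus (9) is at most

$$\big(C_1e^2\lambda^2N^{1/\theta}e^{-(1-2\eta)\lambda}\big)^w.$$

The base tends to zero because $N^{1/\theta}\le e^{\lambda/(1+\epsilon)}$. So the sum over $q'$ and $w\le\beta N$ tends to zero.

For $\beta N<w\le N/2$, $\pi_w$ is at least a constant $c>0$. These cases have total probability at most $3N^22^Ne^{-cK}\to0$. This proves (8), and with it (a).

For (b), the expected number of batches with at least $r-1$ private subtypes is $O(\lambda Ne^{-(r-1)\lambda})\to0$. Together with (8), this gives inseparability. Also, batch 1 has no private subtype, except with probability $O(e^{-\lambda})$.

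Suppose these events hold and $U$ is a frame. Each $U$-part contains exactly two members of $U$ and shares both with other parts. Since $|U|\ge3$, there are at least three parts. By (8), each part is a single batch. But batch 1 shares $r\ge3$ subtypes with the others, a contradiction. □

**Proof of Theorem 4(c):** For the lower bound we look for a group of intermediate size, a device of Aizenman and Lebowitz (1988). Put $\alpha=t/(t-1)$ and $D(J)=r|J|-|V(J)|$. By (5), a determined merge of $h\le t$ groups satisfies

$$D(J_1\cup\dots\cup J_h)\ge\sum_iD(J_i)+h\ge\sum_iD(J_i)+\alpha(h-1).$$

By induction, every group that can be built has $D(J)\ge\alpha(|J|-1)$.

Let $\ell=\lceil3\log N\rceil$. The first group with at least $\ell$ batches has size $j\in[\ell,t\ell]$. Reveal the $rj$ entries of $j$ given batches one at a time. Each repeats an earlier entry with conditional probability at most $2rj/N$, and $D(J)$ counts the repeats. The expected number of groups of size $j$ with $D(J)\ge\alpha(j-1)$ is therefore at most

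$$\Big(\frac{eK}j\Big)^j2^{rj}\Big(\frac{2rj}N\Big)^{\alpha(j-1)}\le N^2\Big(\frac{4e\,2^rr^2Kj^{\alpha-1}}{N^\alpha}\Big)^j.$$

Here $j^{\alpha-1}\le8(\log N)^{\alpha-1}$. For small $c_r$ the bound is at most $N^2e^{-j}$, whose sum over $j\ge\ell$ tends to zero. So no group reaches size $\ell$. If $K<\ell$, the batches are pairwise disjoint with probability tending to one, and no merge is determined.

For the upper bound we grow a single group. This is the propagation connectivity process studied by Coja-Oghlan et al. (2012), and we include a short argument. Keep three random subtypes from each batch. With probability tending to one, the $K$ triples contain two independent samples of Poisson$(K/4)$ size. In each sample, the counts of the possible triples are independent Poisson variables with mean at least $K/N^3$.

Use the first sample for up to $\lceil N^{0.4}\rceil$ trials. A trial starts with two subtypes $v_1,v_2$ not used before. Given $v_1,\dots,v_i$, it looks for a triple $\{v_h,v_i,v\}$ with $h<i$ and $v$ unused, and sets $v_{i+1}=v$. It fails if there is none, and succeeds on reaching $\lceil N^{0.55}\rceil$ subtypes.

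No triple is examined twice, and at least $N/2$ subtypes always remain unused. Put $x=K/(2N^2)\ge5/\log N$. Given the past, each trial succeeds with probability at least

$$\prod_{i\ge1}(1-e^{-ix})\ge\exp\Big(\int_0^\infty\log(1-e^{-yx})\,dy\Big)=e^{-\pi^2/(6x)}\ge N^{-1/3}.$$

So some trial succeeds with probability tending to one. Its batches can be merged in order, since each shares two subtypes with its predecessors.

In the second sample, any given remaining subtype forms a triple with two subtypes of this trial, except with probability at most $\exp(-N^{0.1}/\log N)$. By a union bound, the group can be extended to contain all $N$ subtypes. It then absorbs every other batch. □
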